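# Bounded perturbation resilience in Euclidean space: a converse Lyapunov theorem and a polynomial counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm is bounded perturbation resilient if its convergence survives all summable perturbations. We characterize this property for the iteration of any operator on $\mathbb R^J$, possibly set-valued or discontinuous, that is bounded on bounded sets. All perturbed orbits converge if and only if the operator satisfies Caristi's inequality with a Lipschitz potential, in a complete compatible metric dominated by the Euclidean one. An equivalent certificate consists of finitely many Lipschitz merit functions. For a convex or semialgebraic fixed point set of dimension $d\ge1$, exactly $d$ are needed.

We then show that the gradient algorithm for a polynomial in three variables need not be resilient. Its superiorized version can generate a bounded divergent sequence, even for a linear target. By contrast, the proximal gradient algorithm for a coercive semialgebraic problem, under the usual step size condition, tolerates all perturbations bounded by a *nonincreasing* summable sequence.

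**Keywords:** bounded perturbation resilience; superiorization; converse Lyapunov theorem; Caristi mapping; Kurdyka–Łojasiewicz inequality

## 1 Introduction and preliminaries

An *algorithmic operator* on $\mathbb R^J$ is a mapping $A$ that assigns to each $x$ a nonempty set $A(x)\subseteq\mathbb R^J$ and takes bounded sets to bounded sets. Let $\Gamma$ be the closure of its graph, and put
$$Fix(A)=\{p:(p,p)\in\Gamma\}.$$
For a continuous single-valued $A$ this is the usual fixed point set. A *perturbed orbit* is a sequence satisfying
$$y^{k+1}\in A(y^k+e^k),\qquad \sum_{k=0}^\infty\|e^k\|<\infty. \tag{1}$$

The superiorization methodology [1, 2] uses the vectors $e^k$ to lower a target function, and it relies on the convergence of the perturbed orbits. Convergence is known to survive perturbations for nonexpansive operators [2, 3], and quasi-Fejér monotonicity gives a second sufficient condition [4]. Many algorithms have been treated individually, among them string-averaging methods [5, 6] and projected scaled gradient methods [7]. Dong, Zhao and He [8] treated the viscosity algorithm and deduced the convergence of its superiorized version. These results are sufficient conditions, and they leave open which algorithms are resilient.

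We answer this question for all algorithmic operators on $\mathbb R^J$ (Theorem 3.1). One form of the answer is a converse to Caristi's theorem [9]. The result concerns the iteration of a single, possibly set-valued, operator, so it does not cover prescribed parameter sequences. Proposition 3.1 shows why finite dimension is needed.

The closest earlier work comes from topological dynamics. Our cost function is a variant of the one behind Easton's strong chains [10]. Fathi and Pageault [11] described strong chain recurrence by Lipschitz Lyapunov functions for homeomorphisms of compact metric spaces, and Akin and Wiseman [12] extended the theory to relations on general spaces. We take from these papers the idea that the cost function is itself a Lyapunov function. We add the equivalence with resilience, the coercivity needed on an unbounded space, the Caristi form, and the optimal number of functions. The last of these uses random linear combinations, as embedding theorems do [13]. Converse theorems for other robustness notions can be found in [14, 15].

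We also decide resilience for the gradient algorithm on polynomials. Bounded orbits of descent algorithms for semialgebraic functions converge [16]. Summable errors are admitted in [17], provided that exact descent is kept. The results known to us that give up exact descent require a power-type decay of the errors [18–20]. Theorems 4.1 and 5.1 show that summability alone is not enough in dimension three. Theorem 4.2 shows that it is enough for bounded orbits with a small step size in dimension two. Section 6 shows that a nonincreasing summable bound is enough in every dimension.

The following three known results will be used.

**Lemma 1.1** ([21]) *If $\{y^k\}\subset\mathbb R^J$ is bounded and $\|y^{k+1}-y^k\|\to0$, then its set of cluster points is compact and connected.*

**Lemma 1.2** (see [22], Theorem VI 7) *If $m<d$, every continuous mapping $[0,1]^d\to\mathbb R^m$ is constant on some connected set with more than one point.*

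We write $\partial F$ for the limiting subdifferential. Proper lower semicontinuous semialgebraic functions have the Kurdyka–Łojasiewicz (KL) property; see [23].

**Lemma 1.3** ([23], Lemma 6) *Let $F$ be a proper lower semicontinuous KL function with the constant finite value $F^*$ on a compact set $\Omega$ of critical points. There are $\varepsilon,\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that*
$$\varphi'(F(y)-F^*)\operatorname{dist}(0,\partial F(y))\ge1$$
*whenever $\operatorname{dist}(y,\Omega)<\varepsilon$ and $F^*<F(y)<F^*+\eta$.*

## 2 The superiorization methodology

Let $S\subseteq\mathbb R^J$ be the solution set of a given problem.

**Definition 2.1** The operator $A$ is *resilient* for $S$ if every perturbed orbit converges to a point of $S$.

Summable sequences $\{e^k\}$ are exactly those of the form $\{\beta_kv^k\}$ with $\beta_k\ge0$ summable and $v^k$ bounded. So, for an algorithm whose unperturbed orbits converge to solutions, Definition 2.1 is the bounded perturbation resilience of [2] and [8, Definition 3.1].

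Let $\phi:\mathbb R^J\to\mathbb R$ be a convex target function. The following scheme is that of [8, 24], except that zero step sizes are allowed.

**Algorithm 2.1** (The superiorized version of $A$)

(0) Fix $y^0$ and a natural number $N$.

(1) At iteration $k$, put $y^{k,0}=y^k$ and select $1\le N_k\le N$. For $0\le n<N_k$ let
$$y^{k,n+1}=y^{k,n}+\beta_{k,n}v^{k,n}.$$
Here $-v^{k,n}$ is a normalized subgradient of $\phi$ at $y^{k,n}$, or zero if that point minimizes $\phi$. The step sizes satisfy $0\le\beta_{k,n}\le1$ and $\sum_{k,n}\beta_{k,n}<\infty$.

(2) Choose $y^{k+1}\in A(y^{k,N_k})$.

This scheme generates perturbed orbits. Their possible limits are easy to describe.

**Lemma 2.1** *The limits of the convergent perturbed orbits are exactly the points of $Fix(A)$.*

*Proof* If $y^k\to p$, then $(y^k+e^k,y^{k+1})\to(p,p)$, so $p\in Fix(A)$. Conversely, let $p\in Fix(A)$. Choose $x^k$ and $y^{k+1}\in A(x^k)$ within $2^{-k}$ of $p$, and put $y^0=p$ and $e^k=x^k-y^k$. □

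Thus $A$ is resilient for $S$ if and only if $Fix(A)\subseteq S$ and all perturbed orbits converge. It remains to characterize the second condition.

## 3 The bounded perturbation resilience of a general algorithm

**Definition 3.1** A *merit function* is a 1-Lipschitz function $V:\mathbb R^J\to[0,\infty)$ such that $V(x')\le V(x)$ whenever $x'\in A(x)$. It is *strict* if $V(x')<V(x)$ for all $(x,x')\in\Gamma$ with $x'\ne x$. It is *coercive* if $V(x)\to\infty$ as $\|x\|\to\infty$.

**Theorem 3.1** *Let $A$ be an algorithmic operator on $\mathbb R^J$. Let $d\ge1$ be an integer such that each bounded part of $Fix(A)$ can be covered by $O(\delta^{-d})$ balls of radius $\delta$ as $\delta\to0$; the choice $d=J$ is always possible. The following statements are equivalent.*

(a) *Every perturbed orbit converges.*

(b) *There are a complete metric $\rho$ on $\mathbb R^J$, inducing the usual topology and satisfying $\rho(x,y)\le\|x-y\|$, and a 1-Lipschitz function $V\ge0$, such that*
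$$\rho(x,x')\le V(x)-V(x')\quad\text{for all }x\text{ and all }x'\in A(x). \tag{2}$$

(c) *There are $d$ strict coercive merit functions $V_1,\dots,V_d$ that are not simultaneously constant on any connected subset of $Fix(A)$ with more than one point.*

(d) *For all $R,\varepsilon>0$ there is $M$ with the following property. If a perturbed orbit has $\|y^0\|+\sum_k\|e^k\|\le R$, and $k_0<\dots<k_n$ satisfy $\|y^{k_j}-y^{k_{j-1}}\|\ge\varepsilon$ for $1\le j\le n$, then $n\le M$.*

*If $Fix(A)$ contains a homeomorphic copy of $[0,1]^d$, then* (c) *cannot hold with fewer than $d$ functions.*

A convex or semialgebraic set of dimension $d$ has both the covering property and such a cube; see [25] for the semialgebraic case. For these sets the number of functions required is therefore exactly $d$.

We prepare the proof with two lemmas. A *path* is a finite or infinite sequence of points in which each transition from $x$ to $x'$ is declared to be one of two kinds:

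- a *step*, which requires $x'\in A(x)$ and costs nothing;
- a *jump*, which is unrestricted and costs $\|x'-x\|$.

Let $c(x,y)$ be the infimum of the total costs of finite paths from $x$ to $y$. Then
$$0\le c(x,y)\le\|x-y\|,\qquad c(x,z)\le c(x,y)+c(y,z),$$
and $c(x,x')=0$ for $x'\in A(x)$. Hence $c(a,\cdot)$ is a merit function for every $a$.

**Lemma 3.1** *Assume* (a). *Then $c(x,y)+c(y,x)>0$ for $x\ne y$, and $c(0,\cdot)$ is coercive.*

*Proof* We first show that every infinite path of finite cost converges. This is clear if it has finitely many steps. Otherwise its initial point and the endpoints of its steps form a perturbed orbit, with $e^k$ the sum of the jumps made between $y^k$ and the next step. The points visited by these jumps differ from $y^k$ by at most their total cost, which tends to zero. So the whole path converges.

Suppose that $c(x,y)=c(y,x)=0$ with $x\ne y$. Joining round trips from $x$ through $y$, of costs less than $2^{-j}$, gives a divergent path of finite cost. This proves the first assertion.

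Next put $w(a)=\liminf_{\|x\|\to\infty}c(a,x)$. We claim that, if $w(a)<\infty$ and $R>\|a\|$, there is $b$ with
$$\|b\|\ge R,\qquad c(a,b)+w(b)\le w(a). \tag{3}$$
Take paths from $a$ to points $x_n$, with $\|x_n\|\to\infty$ and costs $\kappa_n\to w(a)$. Let $b_n$ be the first point of the $n$th path whose norm is at least $R$. It is reached from the ball of radius $R$ by a step or by a jump of length at most $\kappa_n$. Thus $\{b_n\}$ is bounded, and we may assume $b_n\to b$. The inequality
$$c(a,b)+c(b,x_n)\le\kappa_n+2\|b_n-b\|$$
gives (3).

If $w(0)<\infty$, repeated use of (3) produces $a_0=0,a_1,\dots$ with $\|a_j\|\to\infty$ and $\sum_jc(a_j,a_{j+1})\le w(0)$. Joining nearly optimal paths between these points gives an unbounded path of finite cost, which is impossible. □

**Lemma 3.2** *Assume* (a). *There are merit functions $W_1,W_2,\dots$ with values in $[0,1]$ such that, for any $n\ge1$ and distinct points $x_0,\dots,x_n$, some set $I$ of $n$ indices satisfies*
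$$D_I(x_0,\dots,x_n):=\det\big(W_i(x_j)-W_i(x_0)\big)_{i\in I,\,1\le j\le n}\ne0.$$
*In particular, these functions separate points.*

*Proof* If $x\ne y$, we may assume $c(x,y)>0$ by Lemma 3.1. For rational $a$ with $\|a-x\|<c(x,y)/2$ we get $c(a,x)<c(a,y)$. So the functions $c(a,\cdot)$, $a\in\mathbb Q^J$, separate points.

Enumerate as $\{W_i\}$ all the functions $\min\{1,\max\{U-q,0\}\}$, where $q$ is rational and $U$ is a finite rational convex combination of the functions $c(a,\cdot)$, $a\in\mathbb Q^J$. Each of them is a merit function.

Given $x_0,\dots,x_n$, choose finitely many functions $c(a,\cdot)$ that separate them. A rational convex combination $U$ whose coefficients avoid finitely many hyperplanes takes distinct values at these points. Choose one $q$ in each of the $n$ gaps between the values. The resulting $n$ functions, together with the constant $1$, form a triangular basis of the functions on $\{x_0,\dots,x_n\}$. Hence no nontrivial combination of the $n$ functions is constant on this set, which means that $D_I\ne0$. □

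*Proof of Theorem 3.1* **(a) implies (b).** Put $W_0=c(0,\cdot)$ and
$$V=\sum_{i\ge0}2^{-i-1}W_i,\qquad \rho(x,y)=\sum_{i\ge0}2^{-i-1}|W_i(x)-W_i(y)|. \tag{4}$$
Then $V$ is a coercive merit function, $\rho$ is a metric dominated by the norm, and (2) holds with equality.

A $\rho$-Cauchy sequence is bounded, because $W_0$ is coercive. Every $W_i$ takes the same value at all its cluster points, so it has only one cluster point and converges in norm. Thus $\rho$ is complete and has the same convergent sequences as the norm.

**(b) implies (a).** For a perturbed orbit, (2) gives
$$\rho(y^k+e^k,y^{k+1})\le V(y^k)-V(y^{k+1})+\|e^k\|. \tag{5}$$
Consequently
$$\sum_k\rho(y^k,y^{k+1})\le V(y^0)+2\sum_k\|e^k\|, \tag{6}$$
and the orbit converges.

**(a) is equivalent to (d).** Assume (a) and use (4). By (5), the orbits considered in (d) lie in the compact set $K=\{V\le V(0)+R\}$. On pairs of points of $K$ at distance at least $\varepsilon$, the metric $\rho$ is bounded below by some $\mu>0$. Then (6) gives $n\le(V(0)+2R)/\mu$. Conversely, a sequence that is not Cauchy has, for some $\varepsilon$, arbitrarily long chains of the kind in (d).

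**(c) implies (a).** Along a perturbed orbit,
$$V_l(y^{k+1})\le V_l(y^k+e^k)\le V_l(y^k)+\|e^k\|.$$
So each sequence $\{V_l(y^k)\}$ converges, and the orbit is bounded. Every cluster point $(x,x')$ of the pairs $(y^k+e^k,y^{k+1})$ lies in $\Gamma$ and satisfies $V_1(x)=V_1(x')$. Strictness gives $x=x'$.

Hence $\|y^{k+1}-y^k\|\to0$, and the cluster points of the orbit lie in $Fix(A)$. They form a connected set by Lemma 1.1, and every $V_l$ is constant on it. By (c) this set is a single point.

**(a) implies (c).** Let $\lambda_{l,i}$ be independent random variables, uniform on $(0,1)$, and put
$$V_l=\tfrac12W_0+\sum_{i\ge1}2^{-i-1}\lambda_{l,i}W_i,\qquad 1\le l\le d.$$
These are coercive merit functions. They are strict, because $W_i(x')\le W_i(x)$ on $\Gamma$ and the $W_i$ separate points. We show that they have the remaining property almost surely.

Fix a natural number $n$ and a set $I$ of $d$ indices. For $\delta=1,\frac12,\frac13,\dots$ choose a $\delta$-net $N_\delta$ of $\{x\in Fix(A):\|x\|\le n\}$ with $O(\delta^{-d})$ points. Let $X_\delta$ count the tuples $(x_0,\dots,x_d)\in N_\delta^{d+1}$ such that
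$$|D_I(x_0,\dots,x_d)|\ge1/n,\qquad |V_l(x_j)-V_l(x_0)|\le2\delta\quad(1\le j,l\le d). \tag{7}$$

Consider a tuple satisfying the first condition. For each $l$, the vector $(V_l(x_j)-V_l(x_0))_{j=1}^d$ is an affine function of $(\lambda_{l,i})_{i\in I}$, with determinant at least $n^{-1}\prod_{i\in I}2^{-i-1}$ in absolute value. Its density, conditional on the other coefficients, is therefore bounded in terms of $I$ and $n$. By independence in $l$, the second condition has probability $O(\delta^{d^2})$. Hence
$$\mathbb EX_\delta=O\big(\delta^{-d(d+1)}\delta^{d^2}\big)=O(\delta^{-d}).$$
By Fatou's lemma, almost surely
$$\liminf_{\delta\to0}\delta^{d+1}X_\delta=0\quad\text{for all }I\text{ and }n. \tag{8}$$

Fix coefficients satisfying (8). Suppose that all the $V_l$ are constant on a connected set $Y\subseteq Fix(A)$ with more than one point. Some coordinate, say the first, maps $Y$ onto a nondegenerate interval. For each $u$ in this interval choose $\gamma(u)\in Y$ with first coordinate $u$.

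By Lemma 3.2 and countable subadditivity, there are $I$ and $n$ for which the set
$$E=\big\{(u_0,\dots,u_d):\ \|\gamma(u_j)\|\le n\text{ for all }j,\ \ |D_I(\gamma(u_0),\dots,\gamma(u_d))|\ge2/n\big\}$$
has positive outer measure in $\mathbb R^{d+1}$. For a point of $E$, replace each $\gamma(u_j)$ by a point of $N_\delta$ within distance $\delta$. The function $D_I$ is Lipschitz, so the resulting tuple satisfies (7) for all small $\delta$, uniformly on $E$. Thus $E$ is covered by $X_\delta$ cubes of side $2\delta$, which contradicts (8).

The final assertion of the theorem follows from Lemma 1.2. □

Although resilience is defined qualitatively, it always comes with a bound that is independent of the timing and direction of the perturbations.

**Corollary 3.1** *Let $A$ be resilient for $S$, and let $R,\varepsilon>0$. There is $M$ such that every perturbed orbit with $\|y^0\|+\sum_k\|e^k\|\le R$ has at most $M$ terms at distance $\varepsilon$ or more from $S$.*

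*Proof* Use (4) and the set $K$ above, which also contains the points $y^k+e^k$. The pairs $(x,x')\in\Gamma\cap K^2$ with $\operatorname{dist}(x',S)\ge\varepsilon$ form a compact set. It misses the diagonal, since $Fix(A)\subseteq S$. So $\rho$ has a positive lower bound on it, and summing (5) proves the claim. □

**Remark 3.1** The Lipschitz condition in (b) cannot be relaxed to a local Hölder condition of any order $\theta\in(0,1)$. The operator $A(s,r)=(s+|r|^\theta,0)$ satisfies (2) with the Euclidean metric and $V=|r|+|r|^\theta$. Yet the summable perturbations $e^k=(0,(k+1)^{-1/\theta})$ drive $s$ to infinity.

In an infinite-dimensional Hilbert space, (a) does not imply (b). The perturbed orbits of the backward shift on $\ell^2$ tend to zero, whereas (2) would make the standard basis a $\rho$-Cauchy sequence. In fact, no certificate that is checked by a Borel condition can characterize resilience there. Let $Tr$ be the Polish space of trees of finite sequences of natural numbers.

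**Proposition 3.1** *There are continuous mappings $A_\Theta$, $\Theta\in Tr$, from $\ell^2$ into its unit ball, with $A_\Theta^2=0$ and with $A_\Theta x$ continuous in $\Theta$, for which the set*
$$\{\Theta:A_\Theta\text{ is resilient for }\{0\}\}$$
*is not the projection of a Borel subset of $Tr\times P$ for any Polish space $P$.*

*Proof* Take an orthonormal system $\{a_\sigma,b_\sigma\}$ indexed by finite sequences. For nonempty $\sigma$, with length $|\sigma|$ and parent $\sigma^-$, let $B_\sigma$ be the closed ball with center $p_\sigma=a_{\sigma^-}+2^{-|\sigma|}b_\sigma$ and radius $2^{-|\sigma|-2}$. These balls are disjoint, form a locally finite family, and miss the span of the vectors $a_\sigma$. Define
$$A_\Theta x=\big(1-2^{|\sigma|+2}\|x-p_\sigma\|\big)a_\sigma\quad\text{for }x\in B_\sigma,\ \emptyset\ne\sigma\in\Theta,$$
and $A_\Theta x=0$ elsewhere. The continuity assertions and $A_\Theta^2=0$ follow.

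An infinite branch $\{\sigma_k\}$ of $\Theta$ gives the divergent perturbed orbit $\{a_{\sigma_k}\}$. Conversely, let $y^k=sa_\sigma$ with $0\le s\le1$, and let $\|e^k\|<1/2$. Then $y^k+e^k\in B_\tau$ forces $s>0$ and $\tau^-=\sigma$. So a perturbed orbit is eventually zero or eventually follows an infinite branch.

Thus $A_\Theta$ is resilient exactly when $\Theta$ is well-founded. The set of well-founded trees is not analytic [26, Section 27.A]. □

## 4 The bounded perturbation resilience of the gradient algorithm

For a polynomial $f$ and a step size $t>0$, write $G=I-t\nabla f$. The objective is constant along curves of critical points, so it cannot by itself provide the certificate in Theorem 3.1(c). We show that there may be no certificate at all. Points of $\mathbb R^3$ are written $(s,r,z)$, and $Q=[-1,1]^3$.

**Theorem 4.1** *Let*
$$f(s,r,z)=z^3-3r^6z+sr^9$$
*and $t>0$. There are perturbed orbits of $G$ that start at the origin, have arbitrarily small $\sum_k\|e^k\|$, and whose cluster set is the segment $[-\frac12,\frac12]\times\{(0,0)\}$. All the points $y^k$ and $y^k+e^k$ lie in the interior of $Q$.*

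*Proof* On the surfaces $\Sigma_\pm=\{z=\pm r^3\}$ we have $\nabla f=(r^9,\,9(s\mp2)r^8,\,0)$. A gradient step from $\Sigma_\pm$ therefore gives
$$s'=s-tr^9,\qquad r'=r+9t(\pm2-s)r^8,\qquad z'=z. \tag{9}$$
For $|s|\le1$ and $r\ne0$, the variable $r$ increases from $\Sigma_+$ and decreases from $\Sigma_-$, and
$$|r'-r|\le27tr^8,\qquad |s'-s|\ge\tfrac1{27}|r|\,|r'-r|. \tag{10}$$

Let $0<\delta\le1/10$ satisfy $27t(3\delta)^8\le\delta/2$. A *stage* uses one of the intervals $[\delta,2\delta]$ and $[-2\delta,-\delta]$. It starts with $|s|\le3/4$ and with $r$ at the left endpoint.

Before each step we perturb $z$ so that the point lies on one of the two surfaces. We use $\Sigma_+$ until $r$ passes the right endpoint, then $\Sigma_-$ until $r$ passes the left endpoint, and so on. Thus $\delta/2\le|r|\le3\delta$ throughout.

By (9), $s$ moves monotonically, by at least $t(\delta/2)^9$ and by less than $1/4$ per step. We end the stage when $s\le-1/2$ for the positive interval, and when $s\ge1/2$ for the negative one. In particular $|s|\le3/4$ throughout.

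The variable $s$ travels less than $2$ during a stage. By (10), the total variation of $r$ is at most $108/\delta$. So there are at most $108/\delta^2$ changes of surface. Returning to the same surface after a step costs at most $27\delta^2|r'-r|$, and a change of surface costs at most $54\delta^3$ more. The perturbations of the stage thus add up to at most
$$27\delta^2\cdot\frac{108}{\delta}+54\delta^3\cdot\frac{108}{\delta^2}=O(\delta).$$

Run stages with $\delta_j=2^{-j}\delta_0$ and alternating signs. Moving $r$ and $z$ to their initial values for stage $j$ costs $O(\delta_j)$. Hence $\sum_k\|e^k\|=O(\delta_0)$. The variables $r$ and $z$ tend to zero, while $s$ crosses $[-\frac12,\frac12]$ in every stage after the first, with increments tending to zero. □

**Corollary 4.1** *Let $f$ be as above, and let $0<t<1/L$, where $L$ is a Lipschitz constant of $\nabla f$ on $[-2,2]^3$. Every unperturbed orbit of the projected gradient operator $P_Q\circ G$ converges to a stationary point of $f$ on $Q$, but this operator is not bounded perturbation resilient.*

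*Proof* Convergence is known [16], and it is also the case $e^k=0$ of Theorem 6.2. The orbit in Theorem 4.1 is a perturbed orbit of $P_Q\circ G$. □

Three variables are necessary in Theorem 4.1, because in the plane a local form of (2) is available.

**Theorem 4.2** *Let $f$ be a polynomial on $\mathbb R^2$. Suppose that $\nabla f$ is $L$-Lipschitz on a closed disc containing all the points $y^k$ and $y^k+e^k$ of a perturbed orbit of $G$, and that $0<t<1/L$. Then the orbit converges.*

*Proof* We may assume that $f$ is not constant. The descent lemma gives
$$f(y^{k+1})\le f(y^k)+C\|e^k\|-\tfrac t2\|\nabla f(y^k+e^k)\|^2.$$
So the gradients and the increments tend to zero. By Lemma 1.1, the cluster set $\Omega$ is a connected subset of $Z=\{\nabla f=0\}$.

Suppose that $\Omega$ is not a point. Then it is uncountable. The set $Z$ is a finite union of points and analytic arcs. In normal coordinates $(s,r)$ along an arc, with $r$ the signed distance, we have $f=\text{const}+r^ng(s,r)$, where $n\ge2$, $g$ is analytic, and $g(\cdot,0)$ has at most countably many zeros. Hence some $p\in\Omega$ lies on an arc and has $g_0:=g(p)\ne0$.

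As $x\to p$,
$$\nabla f(x)=r^{n-1}\big(ng_0\nabla r(p)+o(1)\big),\qquad r(Gx)=r-t\big(ng_0+o(1)\big)r^{n-1}.$$
So $Z$ coincides with the arc near $p$. A step near $p$ does not change the sign of $r$; for $n=2$ this uses $2|g_0|\le L<1/t$.

Put $W=\operatorname{sgn}(g_0)\,r$ for odd $n$, and $W=\operatorname{sgn}(g_0)\,|r|$ for even $n$. Near $p$, the function $W$ is 1-Lipschitz, $|W|=\operatorname{dist}(\cdot,Z)$, and
$$\|Gx-x\|\le C'\big(W(x)-W(Gx)\big).$$
As long as the orbit remains in a small disc around $p$ from a large index $m$ onward, summation gives
$$\|y^k-y^m\|\le2C'\sup_{j\ge m}\operatorname{dist}(y^j,Z)+(C'+1)\sum_{j\ge m}\|e^j\|.$$
The right-hand side tends to zero as $m\to\infty$. Taking large $m$ with $y^m$ close to $p$, we see that the orbit cannot leave the disc and that $\Omega=\{p\}$. This is a contradiction. □

## 5 The superiorized version of the gradient algorithm

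The perturbations in Theorem 4.1 point in several directions. Divergence can also be caused by Algorithm 2.1 itself, with every perturbation pointing in the descent direction of one linear function.

**Theorem 5.1** *There is a polynomial $f$ on $\mathbb R^3$ with the following property. For every $t>0$ there are a starting point and summable step sizes $\beta_{k,0}\ge0$ for which Algorithm 2.1, with $A=G$, $N=1$ and $\phi(s,r,z)=z$, stays in the interior of $Q$ and does not converge. The same therefore holds for $A=P_Q\circ G$.*

*Proof* Put $w(u)=(u-1)^2(u-2)^2(u-3)^2$ and
$$h(s,\zeta)=-\frac1{50}+\int_\zeta^3w(u)\Big(1+s\,\frac{4u-9}{10}\Big)du,\qquad f(s,r,z)=r^{24}h(s,z/r^3).$$
Since $h$ has degree $8$ in $\zeta$, the function $f$ is a polynomial.

The function $w$ is symmetric about $2$, with $\int_2^3w=8/105$ and $\int_2^3(u-2)w(u)\,du=1/24$. For $|s|\le1$ and $1\le\zeta\le3$ we obtain:

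(P1) $-\frac32w(\zeta)\le h_\zeta\le-\frac12w(\zeta)$.

(P2) $h>0$ for $\zeta\le2$, and $h(s,3)<0$.

(P3) $h_s$ depends only on $\zeta$, with $h_s(1)<0<h_s(2)$ and $h_s(3)=0$.

For $r>0$ write $\zeta=z/r^3$, $\tau=tr^{22}$ and $m=24h-3\zeta h_\zeta$. In the above range a gradient step gives
$$s'=s-\tau r^2h_s,\qquad r'=r(1-\tau m),\qquad \zeta'=\frac{\zeta+\tau r^{-4}|h_\zeta|}{(1-\tau m)^3}. \tag{11}$$
For small $r$, the inequality $(1-u)^{-3}\ge1+3u$ yields
$$\zeta'-\zeta\ge\tau\big(\tfrac12r^{-4}|h_\zeta|+3\zeta m\big),\qquad |\zeta'-\zeta|=O(r^{18}). \tag{12}$$

We choose a small $\eta>0$ below, and then take $\delta$ small in terms of $\eta$ and $t$. The positive constants $c,c_1,C$ depend on neither $\eta$ nor $\delta$.

A *cycle* of type $i\in\{1,2\}$ starts at a point with
$$|s|\le3/4,\qquad 2\delta\le r\le5\delta,\qquad 2\le\zeta\le3. \tag{13}$$
It has two phases.

*Steered phase.* Before each step we lower $z$ to $ir^3$, and we continue until $r\le\delta$. The first change of $z$ is downward because $\zeta\ge i$. At $\zeta=i$ we have $h_\zeta=0$ and $c\le m\le C$. So the step keeps $z$ and decreases $r$, and all later changes of $z$ are downward too. Their total size is at most the initial value of $z$, which is at most $375\delta^3$.

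By (11), $s'-s=-r(r-r')h_s(i)/m$. Thus this phase moves $s$ by an amount between $c_1\delta^2$ and $C\delta^2$, upward for $i=1$ and downward for $i=2$. It ends with $0.9\delta\le r\le\delta$ and $i\le\zeta\le i+\eta$.

*Free phase.* We apply no perturbation until $r\ge2\delta$. Put
$$Z_1=[1,1+\eta]\cup[2-\eta,2+\eta],\qquad Z_2=[3-2\eta,3].$$
For small $\eta$, (P1) and (P2) give $m\ge c$ on $Z_1$ and $m\le-c$ on $Z_2$. As long as $\delta/2\le r\le3\delta$ and $|s|\le1$, (11) and (12) imply:

- each step changes $\zeta$ by less than $\eta$;
- $\zeta'-\zeta\ge c\tau$ on $Z_1$;
- $\zeta'-\zeta\ge\tau/\eta$ on $[1,3-\eta]\setminus Z_1$, where $w$ is bounded away from zero;
- $\zeta'\le\zeta+tr^{18}|h_\zeta|\le3$ on $Z_2$, since $|h_\zeta|\le C(3-\zeta)$.

Hence $\zeta$ increases until it enters $Z_2$, and then remains there.

Before this entry, the values of $\tau$ sum to at most $C\eta$. So $r$ changes by a factor $e^{O(\eta)}$ and stays in $[\delta/2,3\delta/2]$, while $s$ changes by at most $C\eta\delta^2$.

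In $Z_2$ we have $r'-r\ge c\tau\delta/2$. Since $\tau\ge t(\delta/2)^{22}$, the phase ends after finitely many steps, and the remaining values of $\tau$ sum to at most $C$. By (P3), $|h_s|\le C\eta$ on $Z_2$. So $s$ again changes by at most $C\eta\delta^2$.

These estimates also show that the assumed bounds on $r$ and $s$ persist. Fix $\eta$ so that the free phase changes $s$ by at most $c_1\delta^2/2$.

A whole cycle now costs at most $375\delta^3$ and moves $s$, in the direction chosen through $i$, by an amount between $c_1\delta^2/2$ and $C\delta^2$. It ends with $2\delta\le r\le5\delta/2$ and $2\le\zeta\le3$. So $r$ and $\zeta$ satisfy (13) for both $\delta$ and $\delta/2$.

Start at $(0,2\delta_0,24\delta_0^3)$ with $\delta_0$ small. Run cycles of type 1 until a cycle ends with $s\ge1/2$. Halve $\delta$, and run cycles of type 2 until one ends with $s\le-1/2$. Halve $\delta$ again and repeat.

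The run with parameter $\delta$ has $O(\delta^{-2})$ cycles, so it costs $O(\delta)$. The step sizes are therefore summable. The iterates stay in the interior of $Q$, and $s$ does not converge. □

The cluster points in Theorems 4.1 and 5.1 are saddle points of $f$. We do not know whether a bounded perturbed gradient orbit of a polynomial, with a small step size, can diverge while clustering at local minimizers.

## 6 A modified condition on the step sizes

In Theorem 5.1, relatively large perturbations are separated by long periods of small ones. A monotone bound excludes this pattern and restores convergence for general descent algorithms.

The proof follows the usual KL argument [16, 23] and adds the tail of the squared errors to the objective, as in [18–20]. The additional observation is that a nonincreasing summable sequence supplies a desingularizing function for its own tail.

**Theorem 6.1** *Let $F$ be a proper lower semicontinuous KL function on $\mathbb R^J$. Let $\{\beta_k\}$ be nonnegative, nonincreasing and summable. Let $\{y^k\}\subset\operatorname{dom}F$ be bounded, put $\Delta_k=\|y^{k+1}-y^k\|$, and suppose that for some $a,b>0$:*

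(i) $F(y^{k+1})+a\Delta_k^2\le F(y^k)+b\beta_k^2$;

(ii) $\operatorname{dist}(0,\partial F(y^{k+1}))\le b(\Delta_k+\beta_k)$;

(iii) *$F(y^{k_j})\to F(p)$ whenever a subsequence $\{y^{k_j}\}$ converges to $p$.*

*Then $\sum_k\Delta_k<\infty$, and $\{y^k\}$ converges to a critical point of $F$.*

*Proof* Adding $2^{-k}$ to $\beta_k$, we may assume $\beta_k>0$. Put $\tau_k=b\sum_{j\ge k}\beta_j^2$. The function $F$ is bounded below on bounded sets, so by (i) the sequence $F(y^k)+\tau_k$ decreases to a finite limit $F^*$. With $E_k=F(y^k)+\tau_k-F^*$ we have
$$E_k-E_{k+1}\ge a\Delta_k^2. \tag{14}$$
In particular $\Delta_k\to0$. By (ii) and (iii), the compact cluster set $\Omega$ consists of critical points at which $F=F^*$. If some $E_k$ vanishes, the sequence is eventually constant. So assume that all $E_k$ are positive.

Define $\psi(u)=1/\beta_k$ for $\tau_{k+1}<u\le\tau_k$. Since $\{\beta_k\}$ is nonincreasing, so is $\psi$, and
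$$\int_0^{\tau_0}\psi(u)\,du=b\sum_k\beta_k<\infty.$$
Take $\varphi$ from Lemma 1.3, and put $\omega(u)=b\varphi'(u/2)+\psi(u/2)$. This function is nonincreasing and integrable near zero.

We claim that, for large $k$,
$$\omega(E_k)(\Delta_{k-1}+\beta_{k-1})\ge1. \tag{15}$$
If $F(y^k)-F^*\ge E_k/2$, this follows from Lemma 1.3, the concavity of $\varphi$, and (ii). Otherwise $E_k/2<\tau_k$, and then $\psi(E_k/2)\ge1/\beta_k\ge1/\beta_{k-1}$. This proves (15).

For large $k$ let $I_k=\int_{E_{k+1}}^{E_k}\omega(u)\,du$. These numbers are summable. By (14) and (15),
$$a\Delta_k^2\le I_k(\Delta_{k-1}+\beta_{k-1}).$$
The arithmetic-geometric mean inequality gives $2\Delta_k\le\Delta_{k-1}+\beta_{k-1}+I_k/a$. Summation yields $\sum_k\Delta_k<\infty$. □

We apply this to the proximal gradient operator
$$A(x)=\operatorname*{arg\,min}_{u}\Big\{g(u)+\frac1{2t}\|u-x+t\nabla f(x)\|^2\Big\}. \tag{16}$$
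It equals $P_Q\circ G$ when $g$ is the indicator function of $Q$.

**Theorem 6.2** *Let $g$ be semialgebraic, bounded below, and continuous on its nonempty closed domain. Let $f$ be semialgebraic and $C^1$, with $\nabla f$ $L$-Lipschitz on a convex set containing all points within distance $1$ of $\operatorname{dom}g$. Suppose that $F=f+g$ is coercive and $0<t<1/L$. If $\|e^k\|\le\beta_k$ for a nonincreasing summable sequence $\{\beta_k\}$, then the perturbed orbit* (1) *of* (16) *has finite length and converges to a critical point of $F$.*

*Proof* After discarding finitely many terms, we have $y^k\in\operatorname{dom}g$ and $\beta_k\le1$. Write
$$y^k+e^k-t\nabla f(y^k+e^k)=y^k-t\nabla f(y^k)+\xi^k,\qquad \|\xi^k\|\le2\beta_k.$$
Compare $u=y^{k+1}$ with $u=y^k$ in (16), and apply the descent lemma to $f$. This gives
$$F(y^{k+1})+\tfrac12\Big(\frac1t-L\Big)\Delta_k^2\le F(y^k)+\frac2t\beta_k\Delta_k.$$
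Young's inequality yields (i), and coercivity then shows that the orbit is bounded. The optimality condition in (16) gives
$$\nabla f(y^{k+1})-\nabla f(y^k)-\frac{y^{k+1}-y^k-\xi^k}{t}\in\partial F(y^{k+1}),$$
which implies (ii). Condition (iii) holds because $F$ is continuous on its closed domain. Now apply Theorem 6.1. □

**Remark 6.1** (1) Under the assumptions of Theorem 6.2 on $f$, $g$ and $t$, Algorithm 2.1 converges for every target $\phi$, provided that $\sum_n\beta_{k,n}$ has a nonincreasing summable majorant. This includes the customary rule that draws the step sizes in order, without repetition, from a geometric sequence.

(2) Neither condition on $\{\beta_k\}$ can be removed. Theorem 5.1 shows this for monotonicity. For summability, take $f=0$ and let $g$ be the indicator function of $Q$. Perturbations bounded by any given nonsummable sequence can then move the iterates back and forth across $Q$ forever.
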